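\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\algtext*{EndFor}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{Approximating Knapsack Problems with Unknown Weights: Matching Bounds on the Number of Membership Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating Knapsack Problems with Unknown Weights}
\institute{}
\maketitle

\begin{abstract}
We study the 0-1 knapsack problem in which the values are known and the weights are hidden behind a membership oracle. Messana, Chen, Lodi and Ceselli gave an $\Omega(n^{1/\epsilon})$ lower bound on the number of oracle calls that a deterministic algorithm needs to obtain a $(1-\epsilon)$-approximation. They asked whether this bound can be matched or improved. We prove that, for every fixed $\epsilon\in(0,1)$ such that $1/\epsilon$ is not an integer, the number of calls needed is $\Theta(n^{\lceil 1/\epsilon\rceil})$. The lower bound holds for randomized algorithms. The matching algorithm accepts arbitrary values, runs in polynomial time, and is deterministic for $\epsilon\le 1/2$. When $1/\epsilon$ is an integer, our bounds differ by a factor $n$. We also show that learning the constraint before seeing the objective takes $\Omega(n^{\lceil 2/\epsilon\rceil-1})$ calls, which nearly doubles the exponent for small $\epsilon$.

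\keywords{Knapsack problem \and Oracle-based optimization \and Query complexity.}
\end{abstract}

\section{Introduction}

An optimization model is not always available in full. A planner may know what each task is worth, and yet be able to find out whether a group of tasks fits on a machine only by trying it. The number of trials is then the natural measure of cost. Messana, Chen, Lodi and Ceselli \cite{mccl} formalized this situation as 0-1 programming with unknown knapsack constraints and membership oracles.

This paper concerns the basic case of their model. Given the items $J=\{1,\dots,n\}$, the problem is
\begin{subequations}\label{model:KP}
\begin{align}
\max~ & \sum_{j\in J} v_j\cdot x_j\\
\text{s.t.}~ & \sum_{j\in J} w_j\cdot x_j\le 1,\\
& \boldsymbol{x}\in\{0,1\}^n.
\end{align}
\end{subequations}
The values $v_j\ge0$ are known, while the weights $w_j\in[0,1]$ are unknown. We identify solutions with subsets of $J$, and write $v(A)$ and $w(A)$ for the total value and weight of a set $A$. An oracle call on $A$ reveals only whether $A$ is \emph{feasible}, i.e., whether $w(A)\le1$. The optimal value is denoted by $\OPT$, and a feasible set of value at least $(1-\epsilon)\OPT$ is called \emph{$\epsilon$-optimal}. The accuracy $\epsilon\in(0,1)$ is fixed, and constants in asymptotic notation may depend on it. \\

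Theorem 1 of \cite{mccl} states that a deterministic algorithm needs $\Omega(n^{1/\epsilon})$ calls to reach an $\epsilon$-optimal solution. The conclusions of that paper ask for a matching algorithm or a better lower bound. In Theorem \ref{thm:Main} we raise the lower bound to $\Omega(n^{\lceil1/\epsilon\rceil})$, prove it for randomized algorithms, and give an algorithm with $O(n^{\lfloor1/\epsilon\rfloor+1})$ calls. The two bounds agree up to a constant factor unless $1/\epsilon$ is an integer.

Most of the work lies in the algorithm. Classical approximation schemes sort the items by density or compare the weights of partial solutions, and the oracle supports neither operation. We use local exchanges instead. Exchanges that bring in at most $k$ items lose about a fraction $1/k$ of the value, but a single full search for one of them already takes order $n^k$ calls. We therefore perform only a constant number of full searches, on the most valuable items. The other items are handled class by class with much cheaper searches. The classes are then combined by using the solution of one subproblem to control the weight of the solution of another. \\

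Section \ref{sec:Background} reviews earlier work and states our two theorems. Section \ref{sec:Algorithm} describes the algorithm, and Section \ref{sec:Conclusions} lists what remains open. All proofs are in Appendix \ref{sec:Proofs}.

\section{Background and Literature Review}
\label{sec:Background}

Our results relate to two lines of research: optimization with restricted access to the data, and the learning of halfspaces from queries.

\subsection{Knapsack Optimization with Oracles}

With known weights, the knapsack problem has classical approximation schemes. They rely on the enumeration of small subsets \cite{sahni}, and on rounding the values and separating large items from small ones \cite{ibarrakim,lawler}. Oracle lower bounds also have a long history. Hausmann, Kannan and Korte \cite{hkk} proved exponential bounds for a class of knapsack algorithms, and lower bounds relating time to accuracy, for algorithms with feasibility and dominance oracles, appear in \cite{tradeoffs}. Other models of partial information include an unknown capacity \cite{disser}, profits that can be queried individually \cite{schloter}, and an unknown objective accessed through comparisons \cite{barat,cohenaddad}.

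The closest work is \cite{mccl}, whose algorithms are evaluated experimentally. Its lower bound hides one feasible set that has a single item more than any other feasible set. We use the same idea, but let the hidden set exceed the others by a prescribed ratio. This is what rounds the exponent up.

\begin{theorem}\label{thm:Main}
Fix $\epsilon\in(0,1)$ and consider the task of finding an $\epsilon$-optimal solution of Problem \eqref{model:KP} with probability at least $2/3$.
\begin{enumerate}
\item[(i)] Every randomized algorithm needs $\Omega(n^{\lceil1/\epsilon\rceil})$ oracle calls, even if all values equal $1$.
\item[(ii)] There is a polynomial-time algorithm that makes $O(n^{\lfloor1/\epsilon\rfloor+1})$ calls. It is deterministic if $\epsilon\le1/2$. If $\epsilon>1/2$, it has a deterministic version that makes $n^{2+o(1)}$ calls.
\end{enumerate}
In particular, if $1/\epsilon$ is not an integer, the number of calls needed is $\Theta(n^{\lceil1/\epsilon\rceil})$.
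\end{theorem}

The attainable quality is thus a step function of the budget. For every integer $k\ge2$, each fixed ratio below $1-1/k$ can be guaranteed with $O(n^k)$ calls, while each fixed ratio above $1-1/k$ requires $\Omega(n^{k+1})$ calls.

The model of \cite{mccl} also allows known side constraints. Part (i) applies to that model, since it contains Problem \eqref{model:KP}. Part (ii) cannot extend to arbitrary side constraints. Suppose that $n\ge4$ is even and that only the empty set and the sets of $n/2$ items are allowed. Following \cite{mccl}, give weight $2/n$ to the items of a hidden set of that size, and weight $2/(n-2)$ to the others. Only a call on the hidden set itself reveals it, so any positive ratio takes exponentially many calls.

\subsection{Learning the Constraint from Membership Queries}

Learning a halfspace over the Boolean cube from membership queries has been studied for small integer weights \cite{abboud}, and the framework of \cite{mccl} draws on active learning to build surrogate constraints. One may hope to learn a surrogate once and then optimize any objective over it. We call an algorithm \emph{oblivious} if it makes all its oracle calls before it receives the values.

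\begin{theorem}\label{thm:Oblivious}
Fix $\epsilon\in(0,1)$. Every oblivious randomized algorithm that returns an $\epsilon$-optimal solution of Problem \eqref{model:KP} with probability at least $2/3$ needs $\Omega(n^{\lceil2/\epsilon\rceil-1})$ oracle calls, even if all values belong to $\{0,1\}$.
\end{theorem}

For every $\epsilon<1/2$, this exponent is larger than the one in Theorem \ref{thm:Main}(ii). In that range, the oracle calls of an optimal algorithm must depend on the objective.

\section{Exchange-and-Merge Optimization}
\label{sec:Algorithm}

Let $k=\lfloor1/\epsilon\rfloor+1$ and $\alpha=1-1/k$. Fix a rational $\eta>0$ with $6\eta\le\epsilon-1/k$, and note that $\eta\le1/12$.

We may assume that the largest value is $1$. We discard the items of value below $\eta/n$ and round the other values down to the numbers $u_c=(1+\eta)^{-c}$, $c=0,1,\dots$. Single items are feasible, so $\OPT\ge1$ both before and after this step, and the new optimal value is at least $(1-\eta)^2$ times the old one. In the description and analysis of the algorithm, $v$ and $\OPT$ refer to the rounded instance. The items of value $u_c$ form the \emph{class} $J_c$, and only the first $O(\log n)$ classes can be non-empty. Unions of classes are denoted by $J_{<a}$, $J_{\le a}$ and $J_{\ge a}$.

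For $U\subseteq J$ and a feasible set $Z\subseteq J\setminus U$, let
\[
\opt(U\mid Z)=\max\{v(A) : A\subseteq U,\ Z\cup A\text{ is feasible}\}.
\]
A \emph{$(\rho,E)$-solver for $U$} is a procedure that, given any such $Z$, returns $A\subseteq U$ such that $Z\cup A$ is feasible and $v(A)\ge\rho\cdot\opt(U\mid Z)-E$. Its \emph{cost} is its worst-case number of oracle calls. Algorithm \ref{alg:Main} uses two subroutines:
\begin{enumerate}
\item $\mathcal{S}_a(Z)$ is an $(\alpha-2\eta,\kappa u_a)$-solver for $J_{\ge a}$, where $\kappa$ is a constant (Proposition \ref{prop:Small});
\item $\mathcal{L}(a,\boldsymbol{t})$ selects items from $J_{<a}$, given a guess $\boldsymbol{t}=(t_0,\dots,t_{a-1})$ of how many items an optimal solution takes from each of these classes (Proposition \ref{prop:Large}).
\end{enumerate}

\begin{algorithm}
\caption{Exchange-and-Merge Optimization}\label{alg:Main}
\begin{algorithmic}[1]
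\State \textbf{Input:} the rounded values and the parameters $k$, $\eta$
\State $a_0\gets$ the least positive integer with $\kappa u_{a_0}\le\eta$
\State $\mathcal{C}\gets\{\mathcal{S}_0(\emptyset)\}$
\For{$a=a_0,\dots,a_0+\lceil\eta^{-2}\rceil-1$}
  \For{$\boldsymbol{t}\in\mathbb{Z}_{\ge0}^a$ with $t_0+\dots+t_{a-1}\le\kappa/u_a$}
    \State $B\gets\mathcal{L}(a,\boldsymbol{t})$ \Comment{Large items}
    \State $\mathcal{C}\gets\mathcal{C}\cup\{B\cup\mathcal{S}_a(B)\}$ \Comment{Small items}
  \EndFor
\EndFor
\State \textbf{return} a set of maximum value in $\mathcal{C}$
\end{algorithmic}
\end{algorithm}

Guessing the contribution of each value class is a standard device (see, e.g., \cite{chekurikhanna}). Trying several thresholds $a$ is a form of the shifting technique \cite{hochbaummaass}.

\subsection{Sparse Exchanges Within a Class}

Inside one class, the goal is to maximize the number of items. If we can afford to lose $O(m)$ of them, we can divide the class into at least $m$ blocks and try only the exchanges whose incoming items lie in a common block.

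\begin{proposition}\label{prop:Class}
For every class $J_c$ and integer $m\ge1$, there is an $(\alpha-\eta,2kmu_c)$-solver for $J_c$. Its cost is $O(n^k/m^{k-2})$ if $k\ge3$, and $O(n^2\log n)$ if $k=2$. For $k=2$, there is also a randomized version of cost $O(n^2/\sqrt m)$, which always preserves feasibility and misses the value guarantee with probability $O(1/m)$.
\end{proposition}

\subsection{Merging Solvers}

To combine two solvers, we must divide the capacity between them without knowing any weight. We do so by fixing pieces of a solution of the second subproblem while solving the first. The pieces reserve capacity, which is afterwards handed back to the second solver. The resulting ratio is close to the common ratio of the two solvers, so the loss of $1/k$ is incurred only once.

\begin{proposition}\label{prop:Merge}
Let $U_1$ and $U_2$ be disjoint sets of items of value at most $u$. Suppose that $U_i$ has a $(\rho,E_i)$-solver of cost $N_i$, for $i=1,2$, with $0\le\rho\le1$. Then, for every integer $q\ge1$, the set $U_1\cup U_2$ has a $(\rho-2/q,E_1+E_2+qu)$-solver of cost at most $2^{q^2+1}(N_1+N_2)$.
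\end{proposition}

We merge the classes along a binary tree. Classes of low value lie deep in the tree and are solved many times. However, they tolerate a large $m$, and the resulting saving outweighs the repetitions.

\begin{proposition}\label{prop:Small}
There is a constant $\kappa=\kappa(k,\eta)$ such that, for every $a\ge0$, the set $J_{\ge a}$ has an $(\alpha-2\eta,\kappa u_a)$-solver. Its cost is $O(n^k)$ if $k\ge3$, and $n^{2+o(1)}$ if $k=2$. For $k=2$, there is also a randomized version of cost $O(n^2)$, which always preserves feasibility and meets the value guarantee with probability at least $2/3$.
\end{proposition}

\subsection{Choosing the Large Items}

The large items must be valuable enough, and they must also leave room for the small ones. We obtain the first property by exchanges of up to $k$ items, adding one class at a time as in the analysis of the greedy algorithm for independence systems \cite{kortehausmann}. We obtain the second by a single pass over the small items.

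\begin{proposition}\label{prop:Large}
Let $a\ge1$ and $\boldsymbol{t}\in\mathbb{Z}_{\ge0}^a$ be fixed, and let $t=t_0+\dots+t_{a-1}$. With $O(n^k)$ calls, one can deterministically find a feasible set $B\subseteq J_{<a}$ with the following property. For every feasible set $S$ with $|S\cap J_c|=t_c$ for all $c<a$,
\[
v(B)\ge\alpha\cdot v(S\cap J_{<a})
\qquad\text{and}\qquad
\opt(J_{\ge a}\mid B)\ge v(S\cap J_{\ge a})-t\,u_a.
\]
\end{proposition}

\section{Conclusions}
\label{sec:Conclusions}

We determined, up to a constant factor, the number of membership calls needed to approximate a knapsack problem with unknown weights, for every fixed $\epsilon$ whose reciprocal is not an integer. For these accuracies, this answers the question of \cite{mccl}. When $1/\epsilon$ is an integer, we do not close the gap between $\Omega(n^{1/\epsilon})$ and $O(n^{1/\epsilon+1})$, although $O(n^{1/\epsilon})$ calls suffice for every fixed ratio below $1-\epsilon$. The constants in our algorithm are very large, so it is not intended for practical use. Reducing them, and finding the exponent for several coupled constraints as in the generalized assignment problem, are natural next steps.

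\appendix

\section{Proofs}
\label{sec:Proofs}

Both lower bounds use the following construction. Fix an integer $h\ge2$, a rational $\beta\in(0,1/(h-1))$, and an integer $s\ge h$ such that $K=s/(1-\beta)$ is an integer. For $H\subseteq J$ with $|H|=K$, define two weight vectors in $[0,1]^n$ by
\[
w^-(A)=\frac{|A|-\beta|A\cap H|}{s},
\qquad
w^+(A)=\frac{|A|+\beta|A\cap H|}{s+(h-1)\beta}.
\]
Say that $A$ \emph{exposes} $H$ if $|A|\le K$ and $|A\cap H|\ge h$. A set $A$ that does not expose $H$ is feasible, under either vector, if and only if $|A|\le s$. Indeed, sets of more than $K$ items are infeasible under both vectors, and for $|A\cap H|\le h-1$ the claim follows from $(h-1)\beta<1$.

If $H$ is uniformly random, a fixed set exposes it with probability at most
\[
\pi=\binom Kh\Big(\frac Kn\Big)^h=O(n^{-h}).
\]
Fix the random bits of an algorithm that makes at most $N$ calls, on an input independent of $H$. Its \emph{reference run} is the run in which exactly the sets of at most $s$ items are reported feasible. With probability at least $1-N\pi$, no call of the reference run exposes $H$. In that case the algorithm follows the reference run under both $w^-$ and $w^+$.

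\begin{proof}[Theorem \ref{thm:Main}(i)]
Let $h=\lceil1/\epsilon\rceil$. Since $\epsilon<1/(h-1)$, we can choose $\beta>\epsilon$. Take unit values and the weights $w^-$. The set $H$ is feasible, so an $\epsilon$-optimal set has at least $(1-\epsilon)K>s$ items. Being feasible, such a set exposes $H$. The algorithm can therefore succeed only if a call or the output of the reference run exposes $H$. This has probability at most $(N+1)\pi$. Averaging over the random bits gives $(N+1)\pi\ge2/3$, so $N=\Omega(n^h)$. \qed
\end{proof}

Theorem \ref{thm:Oblivious} rests on the fact that an oblivious algorithm cannot tell whether the hidden items are light or heavy.

\begin{proof}[Theorem \ref{thm:Oblivious}]
Let $h=\lceil2/\epsilon\rceil-1$, so that $2\le h<2/\epsilon$. As $\beta$ tends to $1/(h-1)$, the ratio $(1-\beta)/(1+\beta)$ tends to $1-2/h<1-\epsilon$. We can thus choose $\beta$, and then a large $s$, such that
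\[
\frac{s+1}{1+\beta}<(1-\epsilon)\frac{s}{1-\beta}=(1-\epsilon)K.
\]
Choose $w^-$ or $w^+$ with equal probability. After the calls, reveal the value $1$ for the items of $H$ and $0$ for the others. Under $w^-$, an $\epsilon$-optimal set contains at least $(1-\epsilon)K$ items of $H$. Under $w^+$, a feasible set contains fewer than $(s+1)/(1+\beta)$ of them. Hence no output is correct for both vectors. The two outputs coincide unless a call of the reference run exposes $H$, so the success probability is at most $1/2+N\pi/2$. It follows that $N=\Omega(n^h)$. \qed
\end{proof}

Proposition \ref{prop:Class} is proved by adding up the inequalities given by exchanges that the oracle has refused.

\begin{proof}[Proposition \ref{prop:Class}]
If $m>n$ or $J_c=\emptyset$, return $\emptyset$. Otherwise, perform the following run for each $\ell\in\{m,2m,4m,\dots\}$ with $\ell\le n$, and return the largest set found.

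Split $J_c$ into $\ell$ blocks of at most $2n/\ell$ items, and start from $A=\emptyset$. The run is a sequence of \emph{sweeps}. A sweep marks all items of $A$ as open and then repeats these steps:
\begin{enumerate}
\item Let $G$ consist of $k-1$ open items of $A$, or of all its open items if there are fewer.
\item Search for $G'\subseteq G$ and a set $T$, disjoint from $A$ and contained in one block, such that $|T|=|G'|+1$ and $Z\cup(A\setminus G')\cup T$ is feasible.
\item If the search succeeds, replace $A$ by $(A\setminus G')\cup T$ and mark the items of $T$ as open. Otherwise, close the group $G$, and end the sweep if $|G|<k-1$.
\end{enumerate}
The run stops as soon as $|A|\ge4k\ell/\eta$, or after a sweep with at most $\ell$ exchanges.

\emph{Cost.} Each exchange increases $|A|$ by one, and closed items stay in $A$ until the sweep ends. A run therefore has $O(1)$ sweeps, each with $O(\ell)$ searches. A search takes $O(\ell(n/\ell)^k)$ calls, so a run takes $O(n^k/\ell^{k-2})$. Summing over $\ell$ gives the stated costs.

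\emph{Value.} Let $S$ attain $\opt(J_c\mid Z)$, and let $r=1-w(Z)$. Consider the least $\ell\in\{m,2m,\dots\}$ with $\ell\ge\eta|S|/(4k)$. Either $\ell=m$ or $\ell<\eta|S|/(2k)$, so $\ell\le n$ and $2k\ell\le2km+\eta|S|$. It suffices to prove that the final set $A$ of this run satisfies
\begin{equation}\label{eq:Count}
|A|\ge\alpha|S|-2k\ell.
\end{equation}
Let $F=S\setminus A$ and $Y=A\setminus S$. If $|A|\ge4k\ell/\eta$ or $|F|<2k\ell$, then \eqref{eq:Count} is immediate. Otherwise, let $F_0$ consist of the $2k\ell$ lightest items of $F$, and let $\omega$ be their largest weight. At most $(k-1)\ell$ items left $A$ during the last sweep. Hence at least $(k+1)\ell$ items of $F_0$ stayed outside $A$ throughout that sweep, and some block contains $k$ of them.

Let $G$ be a group closed in the last sweep, and let $A_G$ be the current solution at that moment. The exchange of $G\setminus S$ for $|G\setminus S|+1$ of those $k$ items was refused, so
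\begin{equation}\label{eq:Refused}
(|G\setminus S|+1)\,\omega>w(G\setminus S)+r-w(A_G).
\end{equation}
The closed groups partition $A$, and their number $g$ is at most $|A|/(k-1)+1$. We have $r-w(A_G)\ge0$ for every group, and $A_G=A$ for the last one. Summing \eqref{eq:Refused} gives
\[
(|Y|+g)\,\omega>w(Y)+r-w(A)=r-w(A\cap S)\ge w(F)\ge(|F|-2k\ell+1)\,\omega.
\]
Thus $\omega>0$ and $|Y|+g>|F|-2k\ell+1$. Since $|F|-|Y|=|S|-|A|$, we obtain $|A|\cdot k/(k-1)>|S|-2k\ell$, which implies \eqref{eq:Count}.

\emph{Randomized version for $k=2$.} In each search, replace the blocks by one fresh sample of $\lceil n\ell^{-3/4}\rceil$ independent uniform items of $J_c$. A run now takes $O(n^2/\sqrt\ell)$ calls, so the cost is $O(n^2/\sqrt m)$. Call a search \emph{bad} if, for the current $A$, the set $S\setminus A$ has at least $2\ell$ items and the sample contains fewer than two of its $2\ell$ lightest ones. Splitting these items into two sets of size $\ell$ shows that a search is bad with probability at most $2e^{-\ell^{1/4}}$. So some search is bad with probability $O(\sum_\ell\ell e^{-\ell^{1/4}})=O(1/m)$.

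In the argument above, at least $3\ell$ items of $F_0$ stay outside $A$ during the last sweep. If no search is bad, each sample of that sweep therefore contains two items outside the current solution with weight at most $\omega$. Hence \eqref{eq:Refused} still holds, and so does \eqref{eq:Count}. \qed
\end{proof}

Proposition \ref{prop:Merge} uses a simple fact. A set $R$ of items of value at most $u$ can be split into $p$ parts, possibly empty, each of value at most $v(R)/p+u$. It is enough to put each item in turn into a part of currently least value.

\begin{proof}[Proposition \ref{prop:Merge}]
Let $\mathcal{A}_1$ and $\mathcal{A}_2$ be the two solvers. Given $Z$, compute $R=\mathcal{A}_2(Z)$ and split it into $q^2$ parts as above. For every union $C$ of parts, including the empty one, compute
\[
A_C=\mathcal{A}_1(Z\cup C),\qquad B_C=\mathcal{A}_2(Z\cup A_C).
\]
Return the most valuable of the sets $A_C\cup C$ and $A_C\cup B_C$. Subsets of feasible sets are feasible, so all these calls are valid and every candidate is feasible together with $Z$. Each solver is called at most $2^{q^2}+1$ times.

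Let $V=\opt(U_1\cup U_2\mid Z)$ and $r=1-w(Z)$. Split a set attaining $V$ into $q$ parts as above, and delete the heaviest part. The remaining set $S$ satisfies
\[
w(S)\le r-r/q,\qquad v(S)\ge V-V/q-u.
\]
Let $S_i=S\cap U_i$. We have $\rho v(S_2)-E_2\le v(R)\le V$ and $w(R)\le r$. Call a part of $R$ \emph{light} if its weight is at most $r/q$. At most $q-1$ parts are not light, so the union $R'$ of the light parts has $v(R')\ge v(R)-V/q-(q-1)u$.

Suppose first that $w(R')+w(S_1)\le r$, and take $C=R'$. Then $v(A_C)\ge\rho v(S_1)-E_1$, and hence
\[
v(A_C\cup C)\ge\rho v(S)-E_1-E_2-V/q-(q-1)u.
\]
Otherwise, add light parts to $C=\emptyset$ one at a time, and stop just before $w(C)+w(S_1)$ exceeds $r$. Then $r-r/q<w(C)+w(S_1)\le r$. The right inequality gives $v(A_C)\ge\rho v(S_1)-E_1$. The left one gives
\[
w(A_C)\le r-w(C)<w(S_1)+r/q\le r-w(S_2).
\]
So $Z\cup A_C\cup S_2$ is feasible, and $v(A_C\cup B_C)\ge\rho v(S)-E_1-E_2$.

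In both cases, the bound on $v(S)$ and $0\le\rho\le1$ show that the output has value at least $(\rho-2/q)V-E_1-E_2-qu$. \qed
\end{proof}

Proposition \ref{prop:Small} follows by choosing a tree in which the $i$-th class has depth $O(\log i)$.

\begin{proof}[Proposition \ref{prop:Small}]
For $p\ge0$, let \emph{batch} $p$ consist of the $2^p$ classes $J_{a+i-1}$ with $2^p\le i<2^{p+1}$. Batches $0,\dots,P$ cover $J_{\ge a}$ for some $P=O(\log\log n)$. For an integer constant $\mu\ge1$, set
\[
q_p=\lceil4(p+1)^3/\eta\rceil,\qquad m_p=\mu\big\lceil(1+\eta)^{2^p/2}\big\rceil.
\]
Apply Proposition \ref{prop:Class} with $m=m_p$ to each class of batch $p$. Merge these solvers along a complete binary tree of depth $p$, using Proposition \ref{prop:Merge} with $q=q_p$. Then, for $p=P-1,\dots,0$, merge batch $p$ with the union of the later batches, again with $q=q_p$. In each merge, take for $\rho$ the smaller of the two ratios.

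Along a path from a class to the root, the ratio starts at $\alpha-\eta$ and decreases by at most
\[
\sum_{p\ge0}\frac{2(p+1)}{q_p}\le\frac\eta2\sum_{p\ge0}\frac1{(p+1)^2}<\eta.
\]
So all ratios are at least $\alpha-2\eta>0$. Batch $p$ accounts for $2^p$ classes and at most $2^p$ merges, and these involve only values at most $u_a(1+\eta)^{1-2^p}$. The total additive error is therefore at most $\kappa u_a$, where
\[
\kappa=\sum_{p\ge0}2^p(2km_p+q_p)(1+\eta)^{1-2^p}<\infty.
\]

A class of batch $p$ lies below at most $2p+1$ merges, each with $q\le q_p$. The class solvers of that batch are thus called at most
\[
\Gamma_p=2^p\cdot2^{(2p+1)(q_p^2+1)}=2^{O((p+1)^7)}
\]
times in total. Since $m_p$ grows doubly exponentially, the series $\sum_p\Gamma_p/\sqrt{m_p}$ converges. For $k\ge3$, the cost is $O(n^k\sum_p\Gamma_p/m_p^{k-2})=O(n^k)$. For $k=2$, it is $O(n^2\log n\sum_{p\le P}\Gamma_p)=n^{2+o(1)}$.

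With the randomized class solvers for $k=2$, the cost is $O(n^2\sum_p\Gamma_p/\sqrt{m_p})=O(n^2)$. The probability that some call misses its guarantee is $O(\sum_p\Gamma_p/m_p)=O(1/\mu)$, which is at most $1/3$ for a large enough $\mu$. If no call misses it, the analysis above applies unchanged. \qed
\end{proof}

Proposition \ref{prop:Large} has one phase for each of its two inequalities. The \emph{profile} of a subset of $J_{<a}$ is the vector of its numbers of items in $J_0,\dots,J_{a-1}$.

\begin{proof}[Proposition \ref{prop:Large}]
If $t=0$, return $B=\emptyset$. Assume that $t\ge1$.

\emph{First phase.} Start from $B=\emptyset$ and perform stages $c=0,\dots,a-1$. In stage $c$, as long as possible, replace $B$ by a feasible set $B'\subseteq J_{\le c}$ such that $|B'\setminus B|\le k$ and the profile of $B'$ is at most $\boldsymbol{t}$ and equals that of $B$ plus a unit vector. There are at most $t+a$ searches in total, each over $O(2^tn^k)$ sets.

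Consider the end of stage $c$, and write $S^c=S\cap J_{\le c}$. Let $F=S^c\setminus B$ and $Y=B\setminus S^c$. The profile of $B$ is at most that of $S^c$, so there is a class-preserving injection $\varphi:Y\to F$. Let $D=F\setminus\varphi(Y)$. Then $|D|=|S^c|-|B|$, and each item of $D$ lies in a class $J_i$ with $|B\cap J_i|<t_i$.

Suppose that $D\ne\emptyset$ and $|Y|\le(k-1)|D|$. Partition $Y$ into possibly empty sets $Y_d$, $d\in D$, of at most $k-1$ items each, and let
\[
B_d=(B\setminus Y_d)\cup\varphi(Y_d)\cup\{d\}.
\]
Each $B_d$ was a candidate in the last search of the stage, so $w(B_d)-w(B)>1-w(B)\ge0$. Summing over $d$ gives $w(S^c)-w(B)>1-w(B)$, which contradicts the feasibility of $S$.

Hence $|B|\ge(k-1)|D|$, that is, $|B|\ge\alpha|S^c|$. The profile never decreases, so the phase ends with $|B\cap J_{\le c}|\ge\alpha|S\cap J_{\le c}|$ for all $c<a$. Every $A\subseteq J_{<a}$ satisfies
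\[
v(A)=u_{a-1}|A|+\sum_{c=0}^{a-2}(u_c-u_{c+1})\,|A\cap J_{\le c}|,
\]
and therefore $v(B)\ge\alpha\cdot v(S\cap J_{<a})$.

\emph{Second phase.} Start from $M=\emptyset$ and examine each $d\in J_{\ge a}$ once. Search for a set $B'$ such that $B'\cup M\cup\{d\}$ is feasible, where $B'$ is either $B$ or the result of replacing one item of $B$ by an item of the same class outside $B$. If there is one, replace $B$ by $B'$ and add $d$ to $M$. Otherwise, \emph{reject} $d$. This takes $O(tn^2)$ calls, preserves the profile and the value of $B$, and keeps $B\cup M$ feasible.

Let $B$ and $M$ denote the final sets, and choose $S'\subseteq S\cap J_{<a}$ with the same profile as $B$. Suppose that $d$ was rejected when the current sets were $B^\circ$ and $M^\circ$, and let $\sigma=1-w(B^\circ)-w(M^\circ)\ge0$. Match $B^\circ\setminus S'$ with $S'\setminus B^\circ$ within classes, which gives at most $t$ pairs $(y,x)$. The rejection implies $w_d>\sigma$, and $w_d>\sigma+w_y-w_x$ for each pair. Summing over the pairs, or using $w_d>\sigma$ if there are none, we obtain
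\begin{equation}\label{eq:Rejected}
t\,w_d>\sigma+w(B^\circ)-w(S')=1-w(M^\circ)-w(S')\ge w(B)-w(S').
\end{equation}
The last step holds because $M^\circ\subseteq M$ and $B\cup M$ is feasible.

If $S$ contains at least $t$ rejected items, let $Q$ consist of $t$ of them. Then \eqref{eq:Rejected} gives $w(B)<w(S')+w(Q)$, so $B\cup((S\cap J_{\ge a})\setminus Q)$ has weight at most $w(S)\le1$. Otherwise, let $Q$ consist of all rejected items of $S$. The same set is then contained in $B\cup M$, and is again feasible. In both cases $v(Q)\le t\,u_a$, which proves the second inequality. \qed
\end{proof}

It remains to show that one of the candidates of Algorithm \ref{alg:Main} is good enough.

\begin{proof}[Theorem \ref{thm:Main}(ii)]
The pairs $(a,\boldsymbol{t})$ considered by the algorithm form a finite set that depends only on $k$ and $\eta$. The bounds on the number of calls therefore follow from Propositions \ref{prop:Small} and \ref{prop:Large}. Every step takes polynomial time, and every candidate is feasible.

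If $\OPT\ge\kappa/\eta$, then $\mathcal{S}_0(\emptyset)$ has value at least $(\alpha-2\eta)\OPT-\kappa\ge(\alpha-3\eta)\OPT$.

Otherwise, let $S$ be an optimal solution and let $t(a)=|S\cap J_{<a}|$. Since $\sum_{a>c}u_a=u_c/\eta$, we have
\[
\sum_{a\ge1}t(a)\,u_a=\OPT/\eta.
\]
One of the $\lceil\eta^{-2}\rceil$ thresholds $a$ tried by the algorithm thus satisfies $t(a)u_a\le\eta\OPT<\kappa$. For this $a$, the profile of $S\cap J_{<a}$ is among the enumerated vectors $\boldsymbol{t}$. Moreover, $\kappa u_a\le\eta\le\eta\OPT$. By Propositions \ref{prop:Small} and \ref{prop:Large}, the corresponding candidate has value at least
\[
\alpha\cdot v(S\cap J_{<a})+(\alpha-2\eta)\big(v(S\cap J_{\ge a})-t(a)u_a\big)-\kappa u_a\ge(\alpha-4\eta)\OPT.
\]

Each of the two cases uses the value guarantee of just one call of a solver $\mathcal{S}_a$, and that call does not depend on the random choices. So the randomized version for $k=2$ succeeds with probability at least $2/3$. Finally, with respect to the original values, the ratio is at least $(\alpha-4\eta)(1-\eta)^2\ge\alpha-6\eta\ge1-\epsilon$. \qed
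\end{proof}

\end{document}
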